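# UNAVOIDABLE SINGULARITIES IN THE PRINCIPAL COMPONENT ANALYSIS OF THREE-MODE DATA

Claude

*Autonomous unpublished manuscript*

A substep of the TUCKALS3 algorithm is defined only if a certain matrix is nonsingular. The data for which this matrix is singular, or nearly singular, for every choice of the component matrices are investigated. With $t$ and $u$ components in the last two modes, the largest attainable rank in the first mode is either $tu$, or within a factor 2 of the least net cost of writing the data as a sum of three Tucker1 models. The factor cannot be lowered in general. A corresponding result for small singular values is proved, with constants that depend neither on the size nor on the norm of the data. For the $s$-th singular value, with $5s\le tu$ and an allowed cost of $30s$, the error factor is of order $\{(1+s/t)(1+s/u)\}^{1/2}$, and this order is optimal. The best rank factor for the Tucker2 model is determined for every $t$, and the upper bounds are extended, with larger constants, to any number of modes.

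Key words: three-mode principal component analysis, TUCKALS3, singularity, component weights, slice rank, spaces of matrices of bounded rank, maximal volume.

## 1. Three-Mode Algorithms and Their Singularities

The TUCKALS3 algorithm of Kroonenberg & de Leeuw [1980] fits the model of Tucker [1966] by updating three component matrices in turn. Each update takes an inverse square root, so the program has to test whether an eigenvalue is too small. In their Section 6 the authors propose to start again with fewer components if the test fails, and they warn that this may not help. The convergence theory has since been developed by Xu [2018], for the variant that solves each eigenproblem completely, and by Li, Wang & Yang [2026, Note 2] for both variants.

We ask a question about the data instead: for which data does the test fail *whatever* the component matrices are? The numbers of components must satisfy $s\le tu$, $t\le su$ and $u\le st$. For almost all data nothing more is needed, because cores of full rank then exist [Carlini & Kleppe, 2011]. This does not identify the exceptional data. Nor does it say whether data that fail the test numerically are close to data that fail it exactly.

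The nearest results belong to the theory of spaces of matrices. Flanders [1962] showed that in a linear space of real matrices of rank at most $r$, all nonzero entries can be confined to $r$ rows and $r$ columns by a change of bases. Thus the non-commutative rank is at most twice the largest rank [Fortin & Reutenauer, 2004], and Derksen & Makam [2018] showed with exterior products that the factor 2 is best possible. In our setting these results settle the case of one component in the second mode and no reduction of the third. Moshkovitz & Zhu [2026, Note 3] extend Flanders's theorem to matrices of multilinear forms, and Chen & Ye [2025, Note 1] bound the slice rank of a three-mode array by a quadratic function of its subrank. All these results concern exact ranks. Approximate decompositions with bounds independent of the dimension occur, for polynomials in Gaussian variables, in Kane [2017].

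Below we treat arbitrary numbers of components, and we replace ranks by singular values. We know of no earlier result that does the latter for the present problem, even in Flanders's case. Three ideas in the proofs are borrowed. The differentiation of a rational identity follows Cohen & Moshkovitz [2023] and Moshkovitz & Zhu. The staircase basis in the proof of Theorem 1 is a simple instance of algebraic shifting [Kalai, 2002]. The use of columns of maximal volume is familiar from matrix approximation [Goreinov & Tyrtyshnikov, 2001].

## 2. The Description of the Singularity Problem

Let $Z$ be a real $l\times m\times n$ array, written as an $l\times mn$ matrix. We also regard it as the bilinear map $Z(h,e)=Z(h\otimes e)$. Let $G$, $H$ and $E$ be columnwise orthonormal matrices of orders $l\times s$, $m\times t$ and $n\times u$. The $G$ substep of TUCKALS3 is

$$G\mapsto PG(G'P^2G)^{-1/2},\qquad P=YY',\qquad Y=Z(H\otimes E).$$

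The other two substeps are obtained by permuting the modes, so it suffices to study this one.

We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, continued by zeros, and $|\cdot|$ for Euclidean length. Define

$$\rho=\rho(t,u)=\max_{H,E}\operatorname{rank}Y,\qquad w_s=\max_{H,E}\sigma_s(Y).\tag{1}$$

The value of $\rho$ is unchanged if arbitrary $H$ and $E$ of the given orders are admitted, and it is attained for almost all of them. The value of $w_s$ is unchanged if all $H$ and $E$ with $\sigma_1\le1$ are admitted. By the Courant–Fischer theorem,

$$\max_{G,H,E}\lambda_{\min}(G'P^2G)=w_s^4 .$$

Thus $w_s^4$ is the most favorable value that the tested eigenvalue can take, and the substep is undefined everywhere if and only if $s>\rho$. Moreover, $w_s^2$ bounds the smallest unnormalized component weight $\lambda_{\min}(G'PG)$ of any solution, however it is computed.

There is a simple way for $\rho$ to be small. We say that an array $X$ has a *split of type* $(a,b,c)$ if

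$$X(h,e)=\sum_{i=1}^a\varphi_i(h,e)\,g_i+\sum_{i=1}^b(p_i'h)\,A_ie+\sum_{i=1}^c(q_i'e)\,B_ih .\tag{2}$$

Here the $\varphi_i$ are bilinear forms, the $g_i,p_i,q_i$ are vectors, the $A_i,B_i$ are matrices, and zero terms are allowed. In other words, $X$ is a sum of three Tucker1 models, with $a$ components for the first mode, $b$ for the second and $c$ for the third. The least value of $a+b+c$ is the slice rank [Tao, 2016, Note 4].

For our purpose the modes have to be weighted differently. The three sums in (2) contribute at most $a$, $bu$ and $ct$ to the rank of $X(H\otimes E)$. We therefore call $a+bu+ct$ the *cost* of the split.

If $b\le t$ and $c\le u$, the bound can be improved. Rotate $H$ so that $t-b$ of its columns are orthogonal to all $p_i$, and $E$ so that $u-c$ of its columns are orthogonal to all $q_i$. Then $(t-b)(u-c)$ columns of $X(H\otimes E)$ lie in the span of the $g_i$, so the rank is at most

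$$a+tu-(t-b)(u-c)=a+bu+ct-bc .\tag{3}$$

We call (3) the *net cost*. Let $\tau$ be the minimum of $tu$ and the net costs of all such splits of $Z$. We have shown that $\rho\le\tau$.

For instance, let $\varepsilon$ be a coordinate vector of $\mathbb R^M$, with $M\ge3$, and let

$$Z(h,e)=\big(h'e,\ (\varepsilon'e)\,h\big)\in\mathbb R^{1+M}.\tag{4}$$

The ranks of the three modes are $M+1$, $M$ and $M$, so all are full. There is nevertheless a split of type $(1,0,1)$, and $\rho\le t+1$. No start for an analysis with $(s,t,u)=(4,2,3)$ passes the test.

## 3. A Solution of the Exact Problem

Our first theorem states that, within a factor 2, splits account for every unavoidable singularity. Part (a.) is proved in the Appendix. The inequalities in (b.) follow from (a.) and (3), and their sharpness is shown in Section 7.

**Theorem 1**

(a.) If $\rho<tu$, then $Z$ has a split of type $(\rho,b,c)$ with $b<t$, $c<u$ and $bu+ct-bc\le\rho$. In particular $b\le\rho/u$ and $c\le\rho/t$.

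(b.) For all $Z$, $t$ and $u$,
$$\rho\le\tau\le2\rho .$$
No constant smaller than 2 is valid for all $Z$, $t$ and $u$.

The $G$ substep is thus undefined everywhere when $s>\tau$, and defined for almost all $(G,H,E)$ when $2(s-1)<\tau$. The case $t=1$, $u=n$ is Flanders's theorem. In the general case the divisions by $u$ and $t$ in part (a.) are essential, because a bound of order $\rho$ on $b$ and $c$ themselves would not explain why the rank is small.

## 4. A Solution of the Numerical Problem

A program compares eigenvalues with a tolerance, so we have to know what a small value of $w_s$ implies. Let

$$\|X\|_\sigma=\max_{|h|=|e|=1}|X(h,e)| .$$

The square of this norm is the sum of squares of $X$ that can be fitted with one component in each mode. Define

$$\delta_k=\inf\{\|Z-X\|_\sigma:\ X\text{ has a split of cost at most }k\},\qquad \Lambda=\{(1+s/t)(1+s/u)\}^{1/2}.$$

**Theorem 2**

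There is an absolute constant $\kappa$ such that (a.)–(c.) hold for every $Z$.

(a.) $w_s\le\min(t,u)^{1/2}\,\delta_{s-1}$.

(b.) If $s\le tu$, then $\delta_{3(s-1)}\le\kappa\,s\Lambda^2w_s$.

(c.) If $5s\le tu$, then $\delta_{30s}\le\kappa\,\Lambda w_s$.

(d.) For all positive integers $s,t,u,k$ there is a $Z$ with $\delta_k\ge3/4$ and $\Lambda w_s\le3$.

Part (a.) is elementary. If $X$ has a split of cost less than $s$, then $\sigma_s(Y)\le\sigma_1((Z-X)(H\otimes E))$. By the singular value decomposition, a unit vector in $\mathbb R^t\otimes\mathbb R^u$ is a sum of Kronecker products whose lengths add up to at most $\min(t,u)^{1/2}$. This gives the bound. Parts (b.) and (c.) are contained in Theorem 3 below, and (d.) is proved in Section 7.

Part (c.) is our main result. If the $s$-th weight is small for all component matrices, then the data are close to a sum of three Tucker1 models with at most $30s$, $30s/u$ and $30s/t$ components. The distance is linear in $w_s$, however large the array and its leading components may be.

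By (d.), the factor $\Lambda$ has the right order for every $(s,t,u)$ covered by (c.), and it cannot be improved by allowing any larger cost that depends only on $s,t,u$. Note that $\Lambda\le2$ if $s\le\min(t,u)$, and $\Lambda\le2s^{1/2}$ if $s\le tu$. Part (b.) covers the whole range $s\le tu$, with a smaller cost and a larger error.

For $t=1$ and $u=n>30s$ we obtain a stable form of Flanders's theorem. Suppose that a linear family of matrices satisfies $\sigma_s(A(h))\le\eta|h|$ for all $h$. Then it differs by $O(s^{1/2}\eta|h|)$, in operator norm, from a linear family whose nonzero entries, in suitable bases, lie in at most $30s$ rows and columns altogether. The exponent $1/2$ is best possible.

## 5. The Extension to More Than Three Modes

The proof of Theorem 2 is no longer for $d+1$ modes than for three. Let $d\ge2$, and let $Z(x_1,\dots,x_d)\in\mathbb R^l$ be multilinear in the vectors $x_j\in\mathbb R^{m_j}$. Let $H_j$ be columnwise orthonormal of order $m_j\times t_j$. Define $\rho$ and $w_s$ as in (1), with $Y=Z(H_1\otimes\cdots\otimes H_d)$.

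For a proper subset $I$ of $\{1,\dots,d\}$, a *term of kind* $I$ is a product $\varphi A$, in which $\varphi$ is a scalar multilinear function of the $x_j$ with $j\notin I$, and $A$ is a vector-valued multilinear function of the $x_j$ with $j\in I$. For empty $I$ the factor $A$ is a constant vector. These are the terms counted by the partition rank of Naslund [2020].

A term of kind $I$ contributes at most $t_I=\prod_{j\in I}t_j$ to the rank of $Y$, and we take $t_I$ as its cost. For $d=2$ this agrees with Section 2. The norm $\|\cdot\|_\sigma$ is again the maximum over unit arguments, and $\delta_k$ is the distance from $Z$ to the sums of terms of total cost at most $k$. Put

$$T=\prod_jt_j,\qquad\Lambda=\prod_j(1+s/t_j)^{1/2}.$$

**Theorem 3**

There is a constant $\kappa_d$, depending only on $d$, such that the following statements hold.

(a.) If $\rho<T$, then $Z$ is a sum of terms of total cost at most $(2^d-1)\rho$.

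(b.) If $s\le T$, then $\delta_{(2^d-1)(s-1)}\le\kappa_d\,s\Lambda^2w_s$.

(c.) If $(2^d+1)s\le T$, then $\delta_{2(4^d-1)s}\le\kappa_d\,\Lambda w_s$.

The proof is in the Appendix. For $t_1=\cdots=t_{d-1}=1$ and $t_d=m_d$, part (a.) is the real case of the comparison of ranks in Moshkovitz & Zhu [2026, Note 3], apart from the value of the constant.

## 6. Special Cases: The Tucker2 Model and Nearly Equal Numbers of Components

*The Tucker2 Model*

In the Tucker2 model the third mode is not reduced, so that $u=n$. Here the best constant in Theorem 1 can be found for each $t$ separately.

**Theorem 4**

If $u=n$, then
$$\rho\ge\Big\{1-\Big(\frac{t}{t+1}\Big)^t\Big\}\,\tau .$$
For every $t$, no larger constant is valid for arrays of all sizes.

The constants are $1/2,\ 5/9,\ 37/64,\dots$, and they increase to $1-\exp(-1)$. The first is that of Flanders and of Derksen & Makam. The inequality is proved in the Appendix, and its sharpness in Section 7.

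*Nearly Equal Numbers of Components*

Call $(s,t,u)$ *regular* for $Z$ if the three substeps are all defined at some point $(G,H,E)$. This means that the core $G'Z(H\otimes E)$ has full rank in each of its modes. Each of these three conditions holds almost everywhere if it holds anywhere, so they can be checked separately. The following elementary result, also proved in the Appendix, lists the choices that require no inspection of the data beyond the ranks of the modes.

**Theorem 5**

The triple $(s,t,u)$ is regular for every array whose modes have ranks at least $s$, $t$ and $u$ if and only if its members differ by at most one and it is not a permutation of $(2,1,1)$.

## 7. Two Examples: Exterior Products and Superdiagonal Data

*Exterior Products*

We adapt the example of Derksen & Makam [2018]. Fix $t$, let $k\ge1$, and put $m=(t+1)(k+1)-1$. Let $Z(h,e)=h\wedge e$, where $h\in\mathbb R^m$ and $e$ lies in the $k$-th exterior power of $\mathbb R^m$. Then $n=\binom mk$ and, since $m-k=t(k+1)$, we have $l=\binom m{k+1}=tn$. We take $u=n$.

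Extend the columns of $H$ to an orthonormal basis. The column space of $Y$ is spanned by those products of $k+1$ basis vectors that contain a column of $H$. Hence, as $k\to\infty$,

$$\frac{\rho}{tn}=1-\frac{\binom{m-t}{k+1}}{\binom m{k+1}}=1-\prod_{i=0}^{t-1}\frac{m-k-1-i}{m-i}\ \longrightarrow\ 1-\Big(\frac t{t+1}\Big)^t .\tag{5}$$

Now consider any split (2) of $Z$ with $b\le t$ and $c\le n$. Choose an orthonormal basis $x_1,\dots,x_m$ whose first $m-b$ members are orthogonal to the $p_i$. Let $\Pi$ be the orthogonal projector on a subspace of dimension $n-c$ orthogonal to the $q_i$, and let $L_je=x_j\wedge e$. The matrix

$$Q=\sum_{j\le m-b}L_j\Pi L_j'$$

has its columns in the span of the $g_i$, so its rank is at most $a$.

In the bases of products of the $x_j$, the matrix $L_jL_j'$ selects the products that contain $x_j$, and $L_j'L_j$ selects those that do not. Therefore $0\le Q\le(k+1)I$ and $\sum_{j\le m-b}L_j'L_j\ge(m-b-k)I$. It follows that

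$$(k+1)a\ge\operatorname{tr}Q\ge(m-b-k)(n-c)\ge(k+1)(t-b)(n-c).$$

By (3) the net cost is at least $tn$, so $\tau=tn$. Together with (5) this shows that Theorem 4 is sharp. The case $t=1$ shows the same for Theorem 1.

*Superdiagonal Data*

To prove Theorem 2 (d.), let $l=m=n=M\ge\max(s,t,u,144k)$, and let $Z(h,e)$ be the elementwise product of $h$ and $e$. The matrix $Z$ has orthonormal rows, and $\|Z\|_\sigma=1$.

Let $X$ have a split of cost at most $k$. Let $\Pi_1,\Pi_2,\Pi_3$ be the orthogonal projectors on the spans of the $g_i$, the $p_i$ and the $q_i$. Their traces add up to at most $k$, so some coordinate vector $\varepsilon$ satisfies $|\Pi_\nu\varepsilon|\le(k/M)^{1/2}\le1/12$ for $\nu=1,2,3$. The vectors

$$g=\varepsilon-\Pi_1\varepsilon,\qquad h=\varepsilon-\Pi_2\varepsilon,\qquad e=\varepsilon-\Pi_3\varepsilon$$

have length at most one, and $g'X(h,e)=0$. Starting from $\varepsilon'Z(\varepsilon,\varepsilon)=1$ and changing one argument at a time, we find $g'Z(h,e)\ge1-3/12$. Hence $\delta_k\ge3/4$.

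To bound $w_s$ we may assume $t\le u$. The rows of $Y$ are $H_{(i)}\otimes E_{(i)}$, where $H_{(i)}$ and $E_{(i)}$ are the rows of $H$ and $E$. Delete the $\lfloor s/2\rfloor$ rows for which $|E_{(i)}|$ is largest. The remaining rows have $|E_{(i)}|^2\le\min(1,2u/s)$, so the remaining part of $Y$ has sum of squares at most $t\min(1,2u/s)$. Its singular value of index $\lceil s/2\rceil$ is at least $\sigma_s(Y)$, which gives

$$\sigma_s(Y)^2\le(2t/s)\min(1,2u/s).$$

Using $\sigma_s(Y)\le1$ instead when $s<2t$, we obtain in all cases

$$w_s^2\le\min(1,2t/s)\,\min(1,2u/s).$$

Since $(1+x)\min(1,2/x)\le3$ for $x>0$, it follows that $\Lambda w_s\le3$.

## 8. Final Remarks

When $s\le tu$ and the test for the $G$ substep fails for all component matrices, the data are a sum of three Tucker1 models of cost $O(s)$. When the failure is numerical, they are close to such a sum. The failure thus gives information about the structure of the data.

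Our results concern the most favorable component matrices. We have not shown that an iteration begun at a nonsingular point stays nonsingular, nor that the least squares solution has nonzero weights. The factor 2 is shown to be sharp only through arrays with $t=1$, and the best factor for each pair $(t,u)$ remains open. We do not claim that the constant 30, the error factors in Theorem 2 (a.) and (b.), or the bounds for more than three modes are optimal.

## Appendix

### Proof of Theorem 1 (a.) (Section 3)

1\. Regard the entries of $h_1,\dots,h_t$ and $e_1,\dots,e_u$ as indeterminates. Place the vector $y_{ij}=Z(h_i,e_j)$ in cell $(i,j)$ of a $t\times u$ table. Over the field of rational functions these vectors have rank $\rho$. A permutation of the rows or of the columns of the table only renames the indeterminates, so it preserves the rank of every set of cells.

2\. Let $c_i$ be the rank of row $i$ modulo rows $1,\dots,i-1$. By symmetry, row $i+1$ also has rank $c_i$ modulo these rows, so $c_{i+1}\le c_i$. Some $c_i$ cells of row $i$ are independent modulo the earlier rows. A permutation of the columns maps the earlier rows onto themselves, so the first $c_i$ cells have this property as well. Hence

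$$\mathcal B=\{(i,j):j\le c_i\}$$

indexes a basis, and it has $\rho$ members.

Put $c=c_t$, and let $b$ be the number of $i$ with $c_i=u$. Since $\rho<tu$, we have $c<u$ and $b<t$. The set $\mathcal B$ contains the first $b$ rows and the first $c$ columns, so $bu+ct-bc\le\rho$.

3\. There are rational functions $\alpha_{ij}$ such that $y_{tu}=\sum_{\mathcal B}\alpha_{ij}y_{ij}$. Choose a real point at which all of them are defined. At this point, differentiate the identity with respect to $h_t$ in a direction $h$, and with respect to $e_u$ in a direction $e$.

The basis vectors that involve $h_t$ are the $y_{tj}$ with $j\le c$. Those that involve $e_u$ are the $y_{iu}$ with $i\le b$. None involves both. Therefore

$$Z(h,e)=\sum_{\mathcal B}(\partial_h\partial_e\alpha_{ij})\,y_{ij}+\sum_{i\le b}(\partial_h\alpha_{iu})\,Z(h_i,e)+\sum_{j\le c}(\partial_e\alpha_{tj})\,Z(h,e_j).$$

The coefficients in the three sums are respectively bilinear in $(h,e)$, linear in $h$, and linear in $e$. This is a split of type $(\rho,b,c)$. ∎

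### Derivatives of Homogeneous Polynomials

In the next two lemmas the field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and an asterisk denotes the conjugate transpose. The complex case is needed to obtain the sharp factor for real data. Put

$$\beta(c)=c\quad\text{if }\mathbb F=\mathbb R,\qquad\beta(c)=2c^{1/2}\quad\text{if }\mathbb F=\mathbb C .$$

Given directions $v_j$, we write $\partial_J$ for differentiation once with respect to each $x_j$, $j\in J$, in the direction $v_j$.

**Lemma 6.** Let $f(x_1,\dots,x_d)$ be a vector-valued polynomial over $\mathbb F$, homogeneous of degree $c_j$ in $x_j$, with $|f|\le1$ for unit arguments. If all $h_j$ are unit vectors, and $v_j$ is a unit vector orthogonal to $h_j$ for $j\in J$, then

$$|\partial_Jf(h_1,\dots,h_d)|\le\prod_{j\in J}\beta(c_j).$$

*Proof.* We may treat one argument at a time and, after applying a linear functional of norm one, take $f$ to be scalar. The case $c=0$ is trivial.

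Over $\mathbb R$, the function $f(h\cos\psi+v\sin\psi)$ is a trigonometric polynomial of degree at most $c$, bounded by one. By Bernstein's inequality its derivative is bounded by $c$.

Over $\mathbb C$ we have $|f(h+zv)|\le(1+|z|^2)^{c/2}$. Cauchy's estimate on the circle $|z|=c^{-1/2}$ bounds the derivative at zero by $(1+1/c)^{c/2}c^{1/2}\le2c^{1/2}$. ∎

### Large Singular Values or a Cheap Approximation

**Lemma 7.** In the setting of Section 5, taken over $\mathbb F$, let $1\le k\le T$ be an integer and let $\theta>0$. At least one of the following statements holds.

(i) There are columnwise orthonormal $H_1,\dots,H_d$ such that
$$\sigma_i(Y)\ge\theta\,(k-i+1)/k\qquad(i=1,\dots,k).$$

(ii) There is a multilinear map $R$ such that $Z-R$ is a sum of terms of total cost at most $(2^d-1)(k-1)$, and
$$\|R\|_\sigma\le\gamma\,\theta\prod_j\beta(1+2^dk/t_j),$$
where $\gamma$ depends only on $d$.

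*Proof.* a. *The choice of columns.* A cell is a tuple $p=(p_1,\dots,p_d)$ with $1\le p_j\le t_j$. Given unit vectors $h_{j1},\dots,h_{jt_j}$ in $\mathbb F^{m_j}$ for each $j$, not necessarily orthogonal, put

$$y_p=Z(h_{1p_1},\dots,h_{dp_d}).$$

For a set $\mathcal B$ of $N\le k$ cells, let $M$ be the matrix with columns $y_p$, $p\in\mathcal B$. Put $\operatorname{vol}M=(\det M^*M)^{1/2}$, with value one if $N=0$.

By compactness we can choose the vectors and the set $\mathcal B$ so as to maximize

$$\theta^{-N}\operatorname{vol}M .\tag{6}$$

The maximum is at least one, so the chosen $M$ has independent columns. Let $V$ be its volume.

b. *If $N=k$, then (i) holds.* Removing a cell does not increase (6). Each column of $M$ is therefore at distance at least $\theta$ from the span of the others. The reciprocals of these distances are the lengths of the rows of the Moore–Penrose inverse $M^+$.

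Write $M=ZW$, where $W$ has the unit columns $h_{1p_1}\otimes\cdots\otimes h_{dp_d}$. Then $WM^+$ is a sum of $k$ matrices of rank one and norm at most $1/\theta$. Its singular values therefore add up to at most $k/\theta$.

The matrix $Z$ maps the column space of $W$ bijectively onto that of $M$. The matrix $WM^+$ is the inverse of this bijection, extended by zero on the orthogonal complement. If $\mu_1\ge\cdots\ge\mu_k$ are the singular values of the bijection, we thus have

$$\frac{k-i+1}{\mu_i}\le\sum_{\nu=1}^k\frac1{\mu_\nu}\le\frac k\theta .$$

Choose orthonormal $H_j$ whose column space contains $h_{j1},\dots,h_{jt_j}$. The column space of $H_1\otimes\cdots\otimes H_d$ then contains that of $W$, so $\sigma_i(Y)\ge\mu_i$. This proves (i). From now on we assume $N<k$, and we prove (ii).

c. *The choice of one more cell.* For a cell $q\notin\mathcal B$ and a proper subset $I$, let $n_I(q)$ be the number of $p\in\mathcal B$ that agree with $q$ in all coordinates belonging to $I$. These coordinates divide the cells into $t_I$ classes of size $T/t_I$. If the classes contain $\nu_1,\nu_2,\dots$ members of $\mathcal B$, then by the Cauchy–Schwarz inequality

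$$\sum_{q\notin\mathcal B}n_I(q)=\sum_i\nu_i\Big(\frac T{t_I}-\nu_i\Big)\le\frac{N(T-N)}{t_I}.$$

There are $T-N>0$ cells outside $\mathcal B$. We can therefore fix one, $q$, for which

$$\sum_{I\text{ proper}}t_I\,n_I(q)\le(2^d-1)N .\tag{7}$$

Put $c_j=n_{\{j\}}(q)$. Since $d\ge2$, the set $\{j\}$ is proper, and (7) gives $c_j\le2^dk/t_j$.

d. *A residual with a small numerator.* Write $h_j=h_{jq_j}$ and $h=(h_1,\dots,h_d)$. Replace these $d$ vectors by variables $x=(x_1,\dots,x_d)$, and keep all the others fixed. This turns $y_p$ and $M$ into functions $y_p(x)$ and $M(x)$, while $y_q(x)=Z(x)$.

Let the columns of $U$ be an orthonormal basis for the column space of $M(h)$, and define

$$D(x)=\frac{\det U^*M(x)}{\det U^*M(h)},\qquad\alpha(x)=\{U^*M(x)\}^{-1}U^*Z(x),\qquad r(x)=Z(x)-M(x)\alpha(x).$$

For $N=0$ this means $D=1$ and $r=Z$. We have $D(h)=1$, and $U^*r=0$ wherever $D\ne0$. By Cramer's rule $f=Dr$ is a polynomial.

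Multiplying $x_j$ by a nonzero scalar multiplies $c_j$ columns of $M(x)$ by that scalar, and leaves $M(U^*M)^{-1}$ unchanged. Hence $D$, $r$ and $f$ are homogeneous in $x_j$, of degrees $c_j$, $1$ and $c_j+1$.

For unit vectors $x_j$, we compare the maximum of (6) with its values for $\mathcal B$ and for $\mathcal B\cup\{q\}$. The latter set is admissible because $N<k$. This gives

$$\operatorname{vol}M(x)\le V,\qquad\operatorname{vol}[M(x),Z(x)]\le\theta V .$$

Orthogonal projection does not increase volume, and $|\det U^*M(h)|=V$. The first inequality therefore gives $|D(x)|\le1$.

If $D(x)\neq0$ and $r(x)\ne0$, the matrix $[U,\,r/|r|]$ is columnwise orthonormal, and the product $[U,\,r/|r|]^*[M,r]$ is block triangular. Hence

$$V|f(x)|=|\det U^*M(x)|\,|r(x)|\le\operatorname{vol}[M(x),r(x)]=\operatorname{vol}[M(x),Z(x)].\tag{8}$$

The points with $D\ne0$ are dense, so $|f(x)|\le\theta$ for all unit arguments.

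e. *The decomposition.* Let $R(v_1,\dots,v_d)=\partial_{\{1,\dots,d\}}r(h)$. This is multilinear in the directions. Applying Leibniz's rule to $Z-r=\sum_{p\in\mathcal B}\alpha_py_p$, we get

$$Z(v_1,\dots,v_d)-R(v_1,\dots,v_d)=\sum_{p\in\mathcal B}\ \sum_{I\subseteq\{1,\dots,d\}}\partial_{I^c}\alpha_p(h)\;\partial_Iy_p(h).$$

The factor $\partial_Iy_p$ vanishes unless $p$ agrees with $q$ on $I$. Since $q\notin\mathcal B$, only proper subsets $I$ contribute, and each contributes at most $n_I(q)$ terms of kind $I$. By (7) the total cost is at most $(2^d-1)N$.

f. *The norm of $R$.* Put $\beta_j=\beta(c_j+1)\ge1$. Let $v_j$ be a unit vector orthogonal to $h_j$ for each $j\in J$. By Lemma 6 and part d,

$$|\partial_JD(h)|\le\prod_{j\in J}\beta_j,\qquad|\partial_Jf(h)|\le\theta\prod_{j\in J}\beta_j .$$

Since $f=Dr$ and $D(h)=1$, at the point $h$ we have

$$\partial_Jr=\partial_Jf-\sum_{I\subsetneq J}\partial_{J\setminus I}D\;\partial_Ir .$$

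Induction on the size of $J$ gives $|\partial_Jr(h)|\le\gamma_{|J|}\,\theta\prod_{j\in J}\beta_j$, where $\gamma_i=1+\sum_{\nu<i}\binom i\nu\gamma_\nu$.

Because $r$ has degree one in each argument, Euler's identity shows that $\partial_Jr(h)$ is the value of $R$ at the arguments $v_j$ for $j\in J$ and $h_j$ for $j\notin J$. Now resolve arbitrary unit arguments of $R$ into components parallel and orthogonal to the $h_j$. By multilinearity,

$$\|R\|_\sigma\le\Big(\sum_J\gamma_{|J|}\Big)\,\theta\prod_j\beta_j .$$

With the bound on $c_j$ from part c, this proves (ii). ∎

### Proof of Theorem 3 (Section 5)

(a.) Follow the proof of Lemma 7 with $\mathbb F=\mathbb R$ and $k=T$. The largest volume of $N$ columns is positive for $N\le\rho$ and zero for $N>\rho$. For sufficiently small $\theta$ the maximum of (6) therefore has $N=\rho<k$. The right-hand side of (8) then vanishes identically, so $r=0$ and $R=0$. Part e of that proof gives the decomposition.

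(b.) Apply Lemma 7 with $\mathbb F=\mathbb R$, $k=s$ and any $\theta>sw_s$. Statement (i) would give $\sigma_s(Y)>w_s$, so (ii) holds. Since $\beta(1+2^ds/t_j)\le2^d(1+s/t_j)$, the result follows by letting $\theta$ decrease to $sw_s$.

(c.) Extend $Z$ multilinearly to complex arguments. If $H_j$ is complex and columnwise orthonormal, its real and imaginary parts have $\sigma_1\le1$. Expanding the Kronecker product therefore writes $Y$ as a sum of $2^d$ real matrices, each multiplied by a scalar of modulus one and each having $\sigma_s\le w_s$. By Weyl's inequality for singular values,

$$\sigma_{2^ds+1}(Y)\le\sigma_{2^d(s-1)+1}(Y)\le2^dw_s .\tag{9}$$

Apply Lemma 7 with $\mathbb F=\mathbb C$, $k=(2^d+1)s$ and any $\theta>2^d(2^d+1)w_s$. Statement (i), with $i=2^ds+1$, would give $\sigma_i(Y)\ge\theta/(2^d+1)$, contrary to (9). Hence (ii) holds. Since now $\beta(c)=2c^{1/2}$, the norm of $R$ is at most $\theta\Lambda$ times a constant depending only on $d$.

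Restrict the decomposition to real arguments and take real parts. This does not increase the norm of $R$. Each term becomes two real terms of the same kind, because

$$\operatorname{Re}(\varphi A)=\operatorname{Re}\varphi\,\operatorname{Re}A-\operatorname{Im}\varphi\,\operatorname{Im}A .$$

The total cost is at most $2(2^d-1)k=2(4^d-1)s$. Letting $\theta$ decrease to $2^d(2^d+1)w_s$ completes the proof. ∎

### Proof of Theorem 4 (Section 6)

Put $\rho_0=0$, $\rho_i=\rho(i,n)$ and $c_i=\rho_i-\rho_{i-1}$. For almost all $h_1,\dots,h_t$ the spaces

$$S_i=Z(h_1,\mathbb R^n)+\cdots+Z(h_i,\mathbb R^n)$$

have dimension $\rho_i$ for every $i\le t$. Fix such vectors and an index $i$.

Let $A(h)$ be the map $e\mapsto Z(h,e)$, taken modulo $S_{i-1}$. It has rank at most $c_i$ for every $h$, with equality for $h=h_i$. We use Flanders's argument. Choose $e_1,\dots,e_{c_i}$ with independent images under $A(h_i)$, and let $e\in\ker A(h_i)$. For $z\ne0$, the vectors $A(h_i+zh)e_j$ together with

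$$z^{-1}A(h_i+zh)e=A(h)e$$

are dependent. Letting $z\to0$ shows that $A(h)e$ lies in the image of $A(h_i)$, that is, $Z(h,e)\in S_i$.

The kernel of $A(h_i)$ has codimension $c_i$. Resolving an arbitrary $e$ along this kernel and its orthogonal complement therefore gives a split of type $(\rho_i,0,c_i)$. Hence $\tau\le\rho_i+t(\rho_i-\rho_{i-1})$, or

$$\tau-\rho_i\le\frac t{t+1}\,(\tau-\rho_{i-1}).$$

Applying this for $i=1,\dots,t$ gives $\tau-\rho\le\{t/(t+1)\}^t\,\tau$. ∎

### Proof of Theorem 5 (Section 6)

1\. The triple $(2,1,1)$ violates $s\le tu$. If two members of the triple differ by at least two, we may relabel the modes so that $s\ge t+2$. The array (4), with $M$ large, then has $\rho<s$. This proves necessity.

2\. For sufficiency we restrict each mode to the span of its fibers, so that $l,m,n$ are the ranks of the modes. By symmetry it is enough to show $\rho(t,u)\ge s$. This is clear for $s=1$.

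We have $\rho(1,2)=2$ if $l,n\ge2$. Otherwise all matrices $Z(h,\cdot)$ would have rank at most one. A linear space of such matrices has a common column factor or a common row factor, which would give $l=1$ or $n=1$. Likewise $\rho(2,1)=2$ if $l,m\ge2$. This settles $s=2$.

3\. Let $s\ge3$, so that $l\ge3$ and $t,u\ge s-1\ge2$. Suppose that $\rho(2,2)=2$. By step 2, for almost all $(h_1,h_2,e_1,e_2)$ every row and every column of the table of vectors $Z(h_i,e_j)$ spans the same plane. This plane does not change when one of the four vectors is replaced by almost any other. Making four such replacements shows that it is the same for almost all quadruples. By continuity it contains all values of $Z$, contrary to $l\ge3$. Hence $\rho(2,2)\ge3$.

The values of $Z$ span $\mathbb R^l$. Adding one suitable column to $H$ and one to $E$ therefore gives $\rho(i+1,i+1)\ge\min\{l,\rho(i,i)+1\}$ for $i<\min(m,n)$. It follows that $\rho(t,u)\ge\rho(s-1,s-1)\ge s$. ∎

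## REFERENCE NOTES

1. Chen, Q. & Ye, K. *Bounds for geometric rank in terms of subrank* (arXiv:2506.16132), 2025.
2. Li, R.-C., Wang, L. & Yang, M. *Convergence analysis of two alternating iterative schemes for Tucker decomposition* (arXiv:2605.17793), 2026.
3. Moshkovitz, G. & Zhu, D. G. *Schur complements for tensors and multilinear commutative rank* (arXiv:2603.11038), 2026.
4. Tao, T. *A symmetric formulation of the Croot–Lev–Pach–Ellenberg–Gijswijt capset bound* (Blog post), 2016.
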